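# The Price of Limited Lookahead in Gaussian Wyner–Ziv Coding: A Constant-Gap Formula and the High-Resolution Optimality of Periodic Binning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several learned distributed compressors, including SoftBinary Coding, use side information only in a decoder that acts on one sample at a time. They are therefore bounded by the rate–distortion function with *causal* side information, which is unknown even for Gaussian sources. For jointly Gaussian sources under squared error, we determine this function to within a universal additive constant, for every correlation and distortion, and also when the decoder may look any number of samples ahead. For zero lookahead, a log-concave source and additive symmetric log-concave noise, we determine it up to an error that vanishes at high resolution, and periodic binning attains it. For Gaussian sources and zero lookahead, time-shared Gaussian test channels are strictly suboptimal at every positive rate. For decoders acting on $d$ samples, at high resolution and in the limit of a wide Gaussian source, the excess over the Wyner–Ziv rate is the gap to capacity of the best $d$-dimensional constellation. For fixed $d$, it is determined by the sphere packing constant. The exact value at a fixed distortion remains open.

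## 1. Introduction

Learned compressors can exploit side information that only the decoder sees. Ozyilkan et al. (2024) observed that trained encoders map distant source intervals to the same index, a form of *binning*. SoftBinary Coding (SBC; Ozyilkan et al., 2026) adds stochastic latents and channel simulation, and improves on these one-shot quantizers. On Gaussian sources, however, both stay well away from the bound of Wyner and Ziv (1976). This raises three questions:

i) Is the remaining gap a defect of training, or a limit of decoding one sample at a time?

ii) Is the binning that networks discover optimal among all encoders, including stochastic ones?

iii) How much side information must the decoder see at once to close the gap?

We answer the first and third up to a universal constant, and the second at high resolution. i) For Gaussian sources, a decoder with lookahead $k$ pays an excess rate of
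$$\tfrac12\ln\Big(1+\min\Big\{\mathrm{snr},\ \frac{R_{\rm WZ}}{k+1}\Big\}\Big)+O(1)$$
over the Wyner–Ziv rate $R_{\rm WZ}$. No training can remove this. ii) For log-concave sources with additive symmetric log-concave noise, reduction modulo an explicit period is optimal at high resolution. iii) At fixed Gaussian correlation, side information becomes worthless at high rates if the lookahead is sublinear in the rate.

The closest earlier work is that of Weissman and El Gamal (2006). They introduced the limited-lookahead problem, gave a single-letter expression for $k=0$ and a multi-letter one for $k>0$, and upper bounded the Gaussian causal function using Gaussian test channels and time sharing. They also showed that causal side information is useless for lossless coding of strictly positive discrete sources.

The codes we use are known. Nested and periodic quantizers were studied by Zamir and Shamai (1998), Liu et al. (2006) and Chen and Tuncel (2011). Liu et al. observed that their gap grows with the rate in fixed dimension. Our main contribution is a set of converses that hold for *all* codes and match these constructions. They combine the two-point method of Le Cam (1973) with a continuous analogue of entropy splitting for perfect graphs (Csiszár et al., 1990).

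## 2. Background

### 2.1 Learned distributed compression

Let $Y=X+N$, where the source $X$ has variance $P$ and the independent noise $N$ has variance $\sigma^2$. Write $\mathrm{snr}=P/\sigma^2$. Every nondegenerate correlated Gaussian pair has this form after rescaling $Y$. Distortion is mean squared error, and rates are in nats.

A learned compressor draws $Z\sim q_\theta(\cdot\mid X)$ and outputs $g_\phi(Z,Y)$. With a marginal prior $p_\psi$, its rate is
$$\mathbb E\,D_{\rm KL}(q_\theta\,\|\,p_\psi)\ge I(X;Z).$$
Every such model is therefore bounded by
$$R_{\rm c}(D)=\inf\big\{I(X;Z):\ Z-X-Y,\ \ \mathbb E(X-g(Z,Y))^2\le D\big\}. \tag{1}$$
Channel simulation approaches (1) if the latent distribution is unrestricted (Li and El Gamal, 2018). We write $R_{\rm q}(D)$ for the same infimum over deterministic $Z$, which describes one-shot entropy-coded quantizers.

In the Gaussian case, the Wyner–Ziv function (Wyner, 1978) is
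$$R_{\rm WZ}(D)=\tfrac12\ln\frac{D_{\max}}{D},\qquad D_{\max}=\frac{P\sigma^2}{P+\sigma^2}.$$
Schemes that use $Y$ in a long Slepian–Wolf or polar decoder (Rebollo-Monedero et al., 2006; Sener et al., 2026) are not subject to (1).

### 2.2 Limited lookahead

Let $(X_i,Y_i)$ be i.i.d. A code with *lookahead* $k$ maps $X^n$ to a message $M$ and outputs $\hat X_i=g_i(M,Y^{\min\{i+k,n\}})$. Let $R^{(k)}(D)$ be the infimum of the rates of such codes with average distortion at most $D$. The single-letter expression of Weissman and El Gamal for $k=0$ is (1).

We also consider (1) for vectors of $d$ i.i.d. samples. With rate and distortion measured per sample, we call this function $R_d(D)$.

## 3. Coding with limited lookahead

**Theorem 3.1.** *Let $X$ and $N$ be Gaussian. There is a universal constant $C$ such that, for all $P,\sigma^2>0$, all $k\ge0$ and all $0<D\le D_{\max}$,*
$$\left|R^{(k)}(D)-R_{\rm WZ}(D)-\tfrac12\ln\Big(1+\min\Big\{\mathrm{snr},\ \frac{R_{\rm WZ}(D)}{k+1}\Big\}\Big)\right|\le C.$$
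*Moreover, if $P$ and $\sigma^2$ are fixed, $D\to0$ and $k=o(\ln(1/D))$, then $R^{(k)}(D)=\frac12\ln(P/D)-o(1)$.*

The proof is in Appendix B. The idea is that a gross decoding error costs about $\sigma^2$, so its probability must be at most about $D/\sigma^2$. Source sequences that share a message and then diverge must therefore separate by about $\sigma\sqrt{\ln(\sigma^2/D)}$ within the lookahead.

## 4. Symbolwise decoding

### 4.1 Optimality of periodic binning

**Theorem 4.1.** *Let $X$ have a log-concave density and $N$ a symmetric log-concave density. Put $\ell=\ln(\min\{P,\sigma^2\}/D)$, and define $\Delta$ by*
$$\Pr(|N|>\Delta/2)=D/\sigma^2.$$
*If $\ell$ exceeds a universal constant, then*
$$R_{\rm c}(D)=h(X\bmod\Delta)-\tfrac12\ln(2\pi eD)+O(\ln^2\ell/\ell),$$
$$R_{\rm q}(D)=h(X\bmod\Delta)-\tfrac12\ln(12D)+O(\ln^2\ell/\ell),$$
*with universal implied constants. Within these errors, the first is attained by adding Gaussian noise and reducing modulo $(1+o(1))\Delta$. The second is attained by a uniform quantizer whose index is reduced modulo an integer.*

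The proof is in Appendix C. For Gaussian noise, $\Delta\sim\sigma\sqrt{8\ln(\sigma^2/D)}$. The two formulas differ by the space-filling loss of Gish and Pierce (1968). At high resolution, channel simulation thus recovers 1.53 dB over one-shot quantizers, and none of the loss due to symbolwise decoding.

For wide sources, periodic binning is optimal to much higher accuracy. Let $\varphi$ be the standard normal density, and define
$$m(\delta)=\delta^2\int\frac{\varphi(y)\,\varphi(y-\delta)}{\varphi(y)+\varphi(y-\delta)}\,dy .$$

**Theorem 4.2.** *Let $X$ be log-concave and $N\sim\mathcal N(0,1)$. For $\lambda$ above a universal constant, the infimum of the training objective $I(X;Z)+\lambda\,\mathbb E(X-g(Z,Y))^2$ equals*
$$\tfrac12\ln\frac\lambda\pi+\min_{\delta\ge1}\big\{\ln\delta+\lambda m(\delta)\big\}+O\left(\frac{\ln^2\lambda}{\sqrt\lambda}+\sqrt{\frac{\ln\lambda}{P}}\right).$$
*Within this error, it is attained by adding Gaussian noise and reducing modulo the minimizing $\delta$.*

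As $P\to\infty$, the error is exponentially small in the rate. The proof is in Appendix D.

### 4.2 Gaussian sources at fixed correlation

A *Gaussian test channel* is one whose output is either constant or $X$ plus independent Gaussian noise.

**Theorem 4.3.** *Let $X$ and $N$ be Gaussian, with $P$ and $\sigma^2$ fixed.*

*(a) For $0<D<D_{\max}$, every finite time-sharing of Gaussian test channels with distortion at most $D$ has rate strictly greater than $R_{\rm c}(D)$.*

*(b) As $D\to0$,*
$$\tfrac12\ln\frac PD-R_{\rm c}(D)=\begin{cases}(1+o(1))\,D/(2\sigma^2), & \mathrm{snr}<1,\\[2pt] D^{1/\mathrm{snr}+o(1)}, & \mathrm{snr}\ge1.\end{cases}$$

The proof is in Appendix E. There is a transition at 0 dB. Below it, linear estimation gives the leading benefit of side information. Above it, binning does. In the distributed SBC experiments $\mathrm{snr}=10$, so the best possible advantage over the point-to-point bound vanishes as $D^{1/10+o(1)}$.

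## 5. Block decoding and sphere packing

Let $M_d(a,\epsilon)$ be the largest size of a subset of $[0,a]^d$ whose average error probability, under nearest-point decoding in standard Gaussian noise, is at most $\epsilon$. Define
$$\rho_d(\epsilon)=\limsup_{a\to\infty}\frac{M_d(a,\epsilon)}{a^d},\qquad \Gamma_d(\epsilon)=-\frac1d\ln\rho_d(\epsilon)-\tfrac12\ln(2\pi e).$$
This is the gap to capacity on the unconstrained Gaussian channel of Poltyrev (1994).

**Theorem 5.1.** *Let $X$ and $N$ be Gaussian, and suppose $\ell=\ln(\sigma^2/D)$ exceeds a universal constant. For every $d\ge1$ and every $P$,*
$$R_d(D)\le\tfrac\ell2+\Gamma_d(e^{-\ell})+C\,\frac{\ln\ell}{\ell}.$$
*Conversely,*
$$\liminf_{P\to\infty}R_d(D)\ge\tfrac\ell2+\Gamma_d(e^{-\ell})-C\,\frac{\ln\ell}{\ell}.$$
*The constant $C$ is universal. In particular, it does not depend on $d$.*

Since $R_{\rm WZ}(D)\to\ell/2$ as $P\to\infty$, the excess rate is $\Gamma_d(e^{-\ell})$ up to this error. Let $\mathsf c_d$ be the largest number of centers per unit volume in a packing of $\mathbb R^d$ by unit balls.

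**Corollary 5.2.** *Take $P\to\infty$ first and then $\ell\to\infty$.*

*(a) For fixed $d$,*
$$R_d(D)-R_{\rm WZ}(D)=\tfrac12\ln\frac{\ell}{\pi e}-\frac1d\ln\mathsf c_d+o(1).$$

*(b) If $\ell/d\to\frac12(\mu-1-\ln\mu)$ for some $1<\mu<2$, then $R_d(D)-R_{\rm WZ}(D)\to\frac12\ln\mu$.*

For example, $\mathsf c_1=1/2$, $\mathsf c_8=1/16$ (Viazovska, 2017) and $\mathsf c_{24}=1$ (Cohn et al., 2017). The proofs are in Appendix F.

## 6. Discussion

The results separate two losses in learned Gaussian Wyner–Ziv compression. The space-filling loss belongs to the quantizer, and channel simulation removes it. The binning loss belongs to the decoder, and persists however flexible the encoder is. At high correlation, keeping it bounded requires a lookahead proportional to the rate. This suggests using the side information in the long-block stage of the system, and not only in the decoder network.

We have not found the exact value of $R_{\rm c}(D)$ at a fixed distortion. The universal constants are not optimized, so the theorems do not give numerical predictions at the rates used in current experiments. For sliding lookahead $k>0$, the sharp analogue of Corollary 5.2(a) also remains open.

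## Impact Statement

This work concerns mathematical limits of data compression. We foresee no specific societal risk.

## A. Preliminaries

We scale so that $\sigma=1$. The letters $C,c$ denote positive universal constants, and $\ell_0$ is a large universal constant. We consider only encoders of finite rate, so the conditional densities below exist. The binary entropy function is $h_2$, and $Q$ is the Gaussian tail function.

For a decoder $g$, put
$$\mathcal E_g(x)=\mathbb E\,|x-g(x+N)|^2,\qquad \mathcal E_z=\mathcal E_{g(z,\cdot)}.$$
The distortion of a code is $\mathbb E\,\mathcal E_Z(X)$.

### A.1 Three inequalities

Suppose that, for every $x$ in some family, the law of the observation dominates one fixed measure of mass $\theta>0$. Then there is a point $x_0$ such that
$$\mathcal E_g(x)\ge\theta\,(x-x_0)^2\quad\text{throughout the family}. \tag{2}$$
Indeed, take $x_0$ to be the mean of $g$ under the normalized measure and apply Jensen's inequality. If this mean does not exist, the left side is infinite. The same holds when $g$ estimates one coordinate of a vector $x$.

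If $B$ is binary with $\Pr(B=1)=\beta$, then
$$h(X\mid U)\le h_2(\beta)+\beta\,h(X\mid U,B=1)+(1-\beta)\,h(X\mid U,B=0). \tag{3}$$

Finally, Gibbs' inequality for the law of $X$ given $Z$ gives the standard dual bound (Berger, 1971). For every weight $w$ that is positive on the support of $X$,
$$I(X;Z)+\lambda\,\mathbb E\,\mathcal E_Z(X)\ge h(X)+\mathbb E\ln w(X)-\ln\sup_g\int w\,e^{-\lambda\mathcal E_g}. \tag{4}$$

### A.2 Log-concave sources

A log-concave density $p$ of variance $P$ satisfies (Lovász and Vempala, 2007)
$$\|p\|_\infty\le P^{-1/2},\qquad \Pr\big(|X-\mathbb EX|>s\sqrt P\big)\le e^{1-s}.$$
Slicing $p$ into level sets writes it as a mixture of uniform densities on intervals. The interval length $W$ satisfies $\mathbb E[1/W]=\|p\|_\infty$. Consequently,
$$p_\Delta(x):=\sum_{j\in\mathbb Z}p(x+j\Delta)\le\Delta^{-1}+P^{-1/2}. \tag{5}$$
Write $K(\Delta)=h(X\bmod\Delta)=-\mathbb E\ln p_\Delta(X)$. By (5),
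$$K(\Delta)\ge-\ln(\Delta^{-1}+P^{-1/2}). \tag{6}$$

**Lemma A.1.** *For every $\Delta>0$, there is a random interval $J\ni X$ of length $\Delta$ such that, given $J$, the density of $X$ is $p_\Delta$ restricted to $J$. In particular, $h(X\mid J)=K(\Delta)$.*

*Proof.* If the support of $p$ has length at most $\Delta$, take $J$ constant. Otherwise $p_\Delta>0$ everywhere. Put
$$A(x)=\sum_{i\ge0}p(x-i\Delta),\qquad A'(x)=\sum_{j\ge1}p(x+j\Delta).$$
For $x<x'$, $i\ge0$ and $j\ge1$, log-concavity gives
$$p(x'-i\Delta)\,p(x+j\Delta)\ge p(x-i\Delta)\,p(x'+j\Delta).$$
Summing gives $A(x')A'(x)\ge A(x)A'(x')$. Hence $F=A/(A+A')$ is nondecreasing, with limits 0 and 1. Also $F(x)-F(x-\Delta)=p(x)/p_\Delta(x)$.

Draw $U$ from $F$, set $J=[U,U+\Delta)$, and draw $X$ from $p_\Delta$ on $J$. The marginal density of $X$ is $p_\Delta(x)\,(F(x)-F(x-\Delta))=p(x)$ almost everywhere. ∎

**Lemma A.2.**

*(a) If $\Delta\ge\sqrt P$, then $0\le h(X)-K(\Delta)\le Ce^{-c\Delta/\sqrt P}$.*

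*(b) If $\Delta\le\Delta'\le(1+\epsilon)\Delta$ and $\epsilon\le1/2$, then $K(\Delta')\le K(\Delta)+C\epsilon\ln(1/\epsilon)$.*

*(c) If $\xi$ is independent of $X$ and centered with variance $v$, then $h((X+\xi)\bmod\Delta)\le K(\Delta)+3\sqrt{v/P}$.*

*Proof.* (a) The difference is the entropy of the integer nearest to $(X-\mathbb EX)/\Delta$, conditioned on $X\bmod\Delta$. The tail bound makes even the unconditioned entropy exponentially small.

(b) Let $J'$ be the interval of Lemma A.1 for $\Delta'$. By (5), $p_\Delta$ has mass at most $1+\epsilon(1+\Delta/\sqrt P)$ on $J'$. Gibbs' inequality gives
$$K(\Delta')=h(X\mid J')\le K(\Delta)+\epsilon(1+\Delta/\sqrt P).$$
This suffices when $\Delta/\sqrt P\le C\ln(1/\epsilon)$. Otherwise use (a) and $K(\Delta')\le h(X)$.

(c) The increase in entropy is $I(\xi;(X+\xi)\bmod\Delta)\le I(\xi;X+\xi)$. Conditioning on the level set can only increase the latter. Given a level set of length $W$, the expected distance of $X+\xi$ from it is at most $v/(2W)$. Comparing with the density proportional to $e^{-\mathrm{dist}/\sqrt v}$ gives
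$$h(X+\xi)\le\ln(W+2\sqrt v)+\frac{\sqrt v}{2W}\le\ln W+\frac{3\sqrt v}{W}.$$
Now average over $W$. ∎

### A.3 Where a decoder can be accurate

Let $N$ be symmetric and log-concave, and put $\psi(\delta)=\Pr(|N|>\delta/2)$. This function is log-concave on $[0,\infty)$, with $\psi(0)=1$ and $\psi(\delta)\ge1-\delta$.

Given $D$, let $\psi(\Delta)=D$. Choose $\ell$ with $\ell_0\le\ell\le L:=\ln(1/D)$, and set
$$\epsilon=\frac{20\ln L}{L},\qquad \Delta_-=(1-\epsilon)\Delta,\qquad t=\ell^2D,\qquad r=3\sqrt t. \tag{7}$$
Then $1/2\le\Delta_-\le\Delta\le CL$. Concavity of $\ln\psi$ gives
$$\psi(\Delta_-)\ge DL^{20},\qquad \psi((1+\epsilon/2)\Delta)\le DL^{-10}. \tag{8}$$

**Lemma A.3.** *For every $g$, the set $\{\mathcal E_g\le t\}$ is a union of sets, called wells, of diameter at most $r$. Points in different wells are more than $\Delta_-$ apart. On each well, $\mathcal E_g(x)\ge(1-r)(x-x_0)^2$ for some $x_0$.*

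*Proof.* Let $f$ be the noise density. For $x\in[a,b]$, unimodality gives $f(y-x)\ge\min\{f(y-a),f(y-b)\}$. The right side has mass $\psi(b-a)$.

By (2), two points of $\{\mathcal E_g\le t\}$ at distance $\delta$ therefore satisfy $\delta^2\psi(\delta)\le4t$. The log-concave function $\delta^2\psi(\delta)$ exceeds $4t$ at $r$ and, by (8), at $\Delta_-$. It thus exceeds $4t$ on all of $[r,\Delta_-]$.

Since $2r<\Delta_-$, being within distance $r$ is an equivalence relation on the set. Its classes are the wells. The last claim follows from (2) with $\theta=\psi(r)\ge1-r$. ∎

## B. Proof of Theorem 3.1

**Converse.** Put $\ell=\ln(1/D)$, and suppose that $\ell\ge\ell_0$ and $k+1\le\ell$. We show that
$$R^{(k)}(D)\ge K(w)-\tfrac12\ln(2\pi eD)-O(1/\ell),\qquad w=\sqrt{\ell/(2k+1)}. \tag{9}$$

Take a code of rate $R$ and distortion at most $D$. By repeating it, we may let $n\to\infty$. Attach to each $X_i$, independently, the interval $J_i$ of length $w$ from Lemma A.1. With $U_i=(M,X^{i-1},J^n)$,
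$$nR\ge I(X^n;M\mid J^n)\ge\sum_{i\le n-2k}\big[K(w)-h(X_i\mid U_i)\big]. \tag{10}$$

Let $\mathcal E_j$ be the mean squared error at time $j$, conditioned on $M$ and $X^{j+k}$. Let $B_i=1$ if $\mathcal E_j>\ell^3D$ for some $j\in\{i,\dots,i+k\}$. By Markov's inequality, the average of $\Pr(B_i=1)$ over $i$ is at most $2\ell^{-2}$.

Fix $U_i$, and consider two continuations $x,x'$ on the coordinates $i,\dots,i+2k$, both with $B_i=0$. They lie in the same intervals, so $|x-x'|\le\sqrt\ell$. The corresponding Gaussian observation laws share mass at least $2Q(\sqrt\ell/2)\ge e^{-\ell/4}$. By (2),
$$(x_j-x_j')^2\le4\ell^3D\,e^{\ell/4}\le e^{-\ell/2}\qquad(i\le j\le i+k).$$

On the coordinates $i,\dots,i+k$, all such continuations therefore lie in one ball of radius $r'=\sqrt\ell\,e^{-\ell/4}$. Take its center as the origin, and let $\varphi$ denote the standard Gaussian density on $\mathbb R^{k+1}$. The observation densities on these coordinates all dominate $\varphi(y)e^{-r'|y|-r'^2/2}$, which has mass at least $1-1/\ell$. The earlier observations have a common law. A second use of (2) gives
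$$\mathcal E_i\ge(1-1/\ell)(x_i-x_0)^2,$$
where $x_0$ depends only on $U_i$.

Apply (3), with $i$ chosen uniformly and included in the conditioning. On $B_i=1$, the entropy of $X_i$ is at most $\ln w$. On $B_i=0$, the Gaussian maximum-entropy bound and Jensen's inequality bound it by $\frac12\ln(2\pi eD)+O(1/\ell)$. The average of $h(X_i\mid U_i)$ is thus at most $\frac12\ln(2\pi eD)+O(1/\ell)$, and (9) follows from (10).

**Achievability.** Ignoring $Y$ achieves
$$\tfrac12\ln(P/D)=R_{\rm WZ}(D)+\tfrac12\ln(1+P). \tag{11}$$
Decoding blocks of $d=k+1$ samples needs lookahead $k$. Apply the ordinary rate–distortion theorem (Berger, 1971), with decoders $g$ as reproduction letters and distortion $\mathcal E_g$. It applies because the letter $g(y)=y$ has finite distortion, and it gives $R^{(k)}(D)\le R_{k+1}(D/2)$. The upper bound in Theorem 5.1 and inequality (17), both proved independently in Appendix F, now give
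$$R^{(k)}(D)\le\tfrac\ell2+\tfrac12\ln\Big(1+\frac{\ell}{k+1}\Big)+C\qquad(\ell\ge\ell_0). \tag{12}$$

**Conclusion.** We always have $R^{(k)}\ge R_{\rm WZ}$. If $P\le1$, then (11) proves the first claim.

Let $P>1$, so that $R_{\rm WZ}=\ell/2+O(1)$. If $\ell<\ell_0$, all terms are bounded, by (12) and monotonicity in $D$. If $\ell\ge\ell_0$, the upper bound follows from (11) and (12). The lower bound follows from (9) and (6) when $k+1\le\ell$, and from $R^{(k)}\ge R_{\rm WZ}$ otherwise.

For the second claim, $k=o(\ell)$ implies $w\to\infty$. Then $K(w)\to h(X)$ by Lemma A.2(a), and (9) matches (11). ∎

## C. Proof of Theorem 4.1

We use (7), with $\ell$ as in the theorem. Let $\kappa=2\pi e$ for general encoders and $\kappa=12$ for deterministic ones.

**Converse.** Let $J$ be the interval of length $\Delta_-$ from Lemma A.1, independent of $Z$ given $X$. Then
$$I(X;Z)\ge I(X;Z\mid J)=K(\Delta_-)-h(X\mid Z,J).$$
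Let $B=\mathbf 1\{\mathcal E_Z(X)>t\}$, so that $\beta=\Pr(B=1)\le\ell^{-2}$. On the event $B=1$,
$$h(X\mid Z,J,B=1)\le\min\Big\{\ln\Delta,\ \tfrac12\ln\frac{2\pi eP}{\beta}\Big\}\le\tfrac12\ln D+C\ell+\tfrac12\ln\frac1\beta.$$
For the last step, use the first term of the minimum if $P\ge1$ and the second otherwise.

Given $Z$, $J$ and $B=0$, the source lies in a single well. Let $f$ be its conditional density and $u$ the conditional mean of $\mathcal E_Z(X)$. By Lemma A.3,
$$h(f)\le\tfrac12\ln\frac{2\pi e\,u}{1-r}.$$

Suppose now that the encoder is deterministic. Then $f$ is proportional to $p_{\Delta_-}$ on a subset of the well. A density bounded by $b$ has second moment at least $1/(12b^2)$ about every point, so
$$h(f)\le\tfrac12\ln\frac{12u}{1-r}+\int f\ln\frac{\sup f}{f}.$$
Put $\bar p(x)=\sup_{|y-x|\le r}p(y)$, which has integral $1+2r\|p\|_\infty$. On the support of $f$, we have $\sup f/f\le\bar p_{\Delta_-}/p_{\Delta_-}$. By Jensen's inequality, the last term above contributes in total at most
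$$\mathbb E\ln\frac{\bar p_{\Delta_-}(X)}{p_{\Delta_-}(X)}\le\ln(1+2r/\sqrt P)=O(1/\ell).$$

Since $\mathbb E[u\mid B=0]\le D/(1-\beta)$, inequality (3) gives $h(X\mid Z,J)\le\frac12\ln(\kappa D)+O(1/\ell)$ in both cases. Lemma A.2(b) lets us replace $K(\Delta_-)$ by $K(\Delta)$ at a cost $O(\ln^2\ell/\ell)$.

**Achievability.** Let $v=D(1-1/\ell)$ and $s=\sqrt{12v}$. Choose a multiple $\Delta_+$ of $s$ in $[(1+\epsilon)\Delta,(1+2\epsilon)\Delta]$. The encoder sends
$$Z=(X+\xi)\bmod\Delta_+.$$
In the stochastic case, $\xi\sim\mathcal N(0,v)$ is independent. In the deterministic case, $X+\xi$ is the point of a grid $u+s\mathbb Z$ nearest to $X$. Then $|\xi|\le s/2$, and (5) gives $\mathbb E\xi^2\le v(1+s/\sqrt P)$ for every offset $u$.

The decoder outputs the point of $Z+\Delta_+\mathbb Z$ nearest to $Y$. This point is $X+\xi$ unless $|N-\xi|\ge\Delta_+/2$. By (8), that event has probability at most $2DL^{-10}$. When it occurs, the output is within $2|N-\xi|$ of $X+\xi$.

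The tail bound for $N$ gives $\|(N-\xi)^2\|_L\le CL^2$. Hölder's inequality with exponent $L$ therefore bounds the mean square of the extra error by $CDL^{-8}$. By the triangle inequality in $L^2$, the distortion is at most $D$.

In the stochastic case, the entropy of the integer nearest to $\xi/\Delta_+$ is $O(v)$, so
$$I(X;Z)\le h(Z)-\tfrac12\ln(2\pi ev)+O(v). \tag{13}$$
In the deterministic case, the average of $H(Z)$ over a uniform offset is $h((X+\xi')\bmod\Delta_+)-\ln s$, where $\xi'$ is independent and uniform on $[-s/2,s/2]$. Some offset does at least as well as this average. Parts (b) and (c) of Lemma A.2 complete both cases. ∎

## D. Proof of Theorem 4.2

Put $\ell=\ln\lambda$ and $\eta=\ell^2\lambda^{-1/2}$. Substituting $y=\delta/2+u$ gives
$$m(\delta)=\tfrac12\delta^2e^{-\delta^2/8}\int\varphi(u)\operatorname{sech}(\delta u/2)\,du,$$
which is of order $\delta e^{-\delta^2/8}$ for $\delta\ge1$. Let
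$$\rho=\max_{\delta\ge1}\frac{e^{-\lambda m(\delta)}}{\delta}.$$
For $\delta^2\le8\ell$, we have $\lambda m(\delta)\ge c\sqrt\ell$. For $\delta^2=8\ell+16\ln\ell$, we have $\lambda m(\delta)=o(1)$. Hence $\rho\sqrt{8\ell}\to1$, and the maximizer $\delta_*$ satisfies $\delta_*^2=(8+o(1))\ell$ and $\lambda m(\delta_*)=o(1)$.

**Converse.** Fix $g$ and an interval $J$. Apply Lemma A.3 with $D=1/\lambda$, so that $\Delta_-^2=8\ell+O(\ln\ell)$. Choose points $x_1<\dots<x_n$ of $J$, one in each well that meets $J$.

For $x$ in the $i$th well and $|y-x_i|\le\ell$, we have $\varphi(y-x)\ge(1-C\eta)\varphi(y-x_i)$. Let $c_i$ be the mean of $g$ under the weight $\varphi(y-x_i)$ on $|y-x_i|\le\ell$. For a suitable $\lambda'=(1-C\eta)\lambda$, the bias–variance decomposition gives
$$\lambda\mathcal E_g(x)\ge\lambda'(x-c_i)^2+\tfrac12(a_i^-+a_i^+),$$
where
$$a_i^\pm=2\lambda'\int_{0\le\pm(y-x_i)\le\ell}\varphi(y-x_i)\,(g(y)-c_i)^2\,dy.$$
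In particular, $|c_i-x_i|\le r$. By the arithmetic–geometric mean inequality, the integral of $e^{-\lambda\mathcal E_g}$ over the well is at most
$$\sqrt{\pi/\lambda'}\cdot\tfrac12\big(e^{-a_i^-}+e^{-a_i^+}\big). \tag{14}$$

Consider a gap $\delta=x_{i+1}-x_i>\Delta_-$, and put $a=a_i^+$ and $b=a_{i+1}^-$. We claim that
$$\tfrac12(e^{-a}+e^{-b})\le(1+C\eta)\,\rho\,\delta. \tag{15}$$
Since $\rho\Delta_-\to1$, this holds if $\delta>2\sqrt{8\ell}$ or if $\max\{a,b\}>1/2$. Assume neither.

For $|s|\le1$, minimize $e^sa+e^{-s}b$ pointwise over the values of $g$ on $[x_i,x_{i+1}]$. This gives
$$\tfrac12(e^sa+e^{-s}b)\ge\lambda'(c_{i+1}-c_i)^2\,e^{-\delta^2/8}\int_{-\delta/2}^{\delta/2}\frac{\varphi(u)\,du}{2\cosh(\delta u/2-s)}.$$
Extending the integral to $\mathbb R$ changes it by a relative amount $O(\eta)$. Now shift $u$ by $2s/\delta$ and symmetrize, using $\varphi(u+w)+\varphi(u-w)\ge2e^{-w^2/2}\varphi(u)$. We obtain
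$$\tfrac12(e^sa+e^{-s}b)\ge\mu\,e^{-2s^2/\delta^2},\qquad \mu=(1-C\eta)\lambda m(\delta). \tag{16}$$

Put $q=(a+b)/2$. Taking $s=0$ shows that $\mu\le q\le1/2$. Next take $s=(b-a)/2$, so that $|s|\le1/4$. The left side of (16) then equals $q\cosh s-s\sinh s$. Therefore
$$q-\ln\cosh s\ \ge\ \mu+s\tanh s-\frac{s^2}{2}-\mu s^2\Big(\frac12+\frac2{\delta^2}\Big)\ \ge\ \mu,$$
because $s\tanh s\ge0.97s^2$. Thus
$$\tfrac12(e^{-a}+e^{-b})=e^{-q}\cosh s\le e^{-\mu}\le(1+C\eta)e^{-\lambda m(\delta)},$$
which proves (15).

Outside the wells, $e^{-\lambda\mathcal E_g}\le e^{-\ell^2}$. Summing (14) and using (15) gives
$$\int_Je^{-\lambda\mathcal E_g}\le(1+C\eta)\sqrt{\pi/\lambda}\,(\rho|J|+1).$$
Averaging over the level sets of $p$ yields
$$\int p\,e^{-\lambda\mathcal E_g}\le(1+C\eta)\sqrt{\pi/\lambda}\,(\rho+P^{-1/2}).$$
The converse follows from (4) with $w=p$.

**Achievability.** Let $\xi\sim\mathcal N(0,v)$ with $v=1/(2\lambda)$, and let $Z=(X+\xi)\bmod\delta_*$. Define a nondecreasing function $\phi$ by $\phi(y+\delta_*)=\phi(y)+\delta_*$ and
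$$\phi(y)=\frac{\delta_*\,\varphi(y-\delta_*)}{\varphi(y)+\varphi(y-\delta_*)}\qquad(0\le y<\delta_*).$$
The decoder $g(z,y)=z+\phi(y-z)$ has error $\xi+\phi(N-\xi)$. Monotonicity gives $\mathbb E[\xi\,\phi(N-\xi)]\le0$.

The symmetries $y\mapsto-y$ and $y\mapsto\delta_*-y$ give $\int_{-\delta_*}^{\delta_*}\varphi\,\phi^2\le m(\delta_*)$. On this range, the density of $N-\xi$ is at most $(1+Cv\ell)\varphi$. Outside it, the contribution to $\mathbb E\,\phi(N-\xi)^2$ is $O(\lambda^{-3})$. The distortion is therefore at most $v+m(\delta_*)+O(\ell\lambda^{-2})$. Combine this with (13) and $h(Z)\le\ln\delta_*$. ∎

## E. Proof of Theorem 4.3

Take $X$ centered.

**Folding a Gaussian test channel.** Let $Z=X+\xi$ with $\xi\sim\mathcal N(0,v)$, and put $\alpha=P/(P+v)$. Given $Z=z$, we have $X\sim\mathcal N(\alpha z,\alpha v)$ and $Y\sim\mathcal N(\alpha z,1+\alpha v)$. The optimal decoder is $aZ+bY$ with $0\le a\le1$, and its error is independent of $(Z,Y)$.

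Replace $Z$ by $|Z|$ whenever $|Z|>T$, and let the decoder restore the sign from that of $Y$. Write $\pi_T=\Pr(|Z|>T)$. For large $T$:

- By Fano's inequality, the rate falls by at least $\pi_T\big[\ln2-h_2(e^{-\alpha T^2/(2v)})\big]$.
- The distortion rises by at most $4\,\mathbb E[Z^2;\,|Z|>T,\ ZY<0]\le4\pi_TT^2e^{-\alpha^2T^2/(2(1+v))}$.

**Part (a).** Since $D<D_{\max}$, some nonconstant component has positive weight. We may assume that all decoders are optimal. Fold that component and let $T\to\infty$. The rate falls by a positive multiple of $\pi_T$, while the distortion rises by $o(\pi_T)$. The function $R_{\rm c}$ is finite and convex, hence locally Lipschitz. So $R_{\rm c}(D)$ is strictly below the original rate.

**Part (b), achievability.** Put $\ell=\ln(1/D)$, $T^2=2\ell+4\ln\ell$ and
$$\pi_0=\Pr(|X|>T)=D^{1/P+o(1)}.$$
Start with the Gaussian test channel of distortion $D_1=D(1-\pi_0/2)$. It has $v\sim D$ and rate $\frac12\ln(P/D_1)+\frac12\ln(1-D_1)$. Also $\pi_T\sim\pi_0$. Folding adds $O(\pi_0D/\ell)$ to the distortion, which therefore stays below $D$. The total saving relative to $\frac12\ln(P/D)$ is at least
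$$(1-o(1))\,D/2+\big(\ln2-\tfrac14-o(1)\big)\pi_0.$$

**Part (b), converse.** Use (7) with $\ell=L$. In (4), take $\lambda=1/(2D)$, with $w=1$ on $J=[-\Delta_-/2,\Delta_-/2]$ and $w=D^2p$ elsewhere. Since $\Delta_-^2=(8+o(1))\ell$,
$$\mathbb E\ln w(X)\ge-D^{1/P+o(1)}.$$

For any $g$, the interval $J$ meets at most one well. Call the intersection $A$. The complement of $A$ contributes at most $D^2+\Delta e^{-\ell^2/2}$ to the integral in (4).

If $A$ has positive measure, let $X'$ have density proportional to $e^{-\lambda\mathcal E_g}$ on $A$, and put $u=\mathbb E\,\mathcal E_g(X')$. Lemma A.3 gives $\operatorname{Var}X'\le u/(1-r)$. With $Y'=X'+N$,
$$h(X')=I(X';Y')+h(X'\mid Y')\le\frac{u}{2(1-r)}+\tfrac12\ln(2\pi eu).$$
Maximizing over $u$ gives
$$\ln\int_Ae^{-\lambda\mathcal E_g}=h(X')-\lambda u\le\tfrac12\ln(2\pi D)-\tfrac12\ln\Big(1-\frac{D}{1-r}\Big).$$
By (4), the saving is at most $(1+o(1))D/2+D^{1/P+o(1)}$. Together with the achievability bound, this proves both cases. ∎

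## F. Proofs of Theorem 5.1 and Corollary 5.2

Here $D=e^{-\ell}$. We first note that
$$-1\le\Gamma_d(D)\le\ln\big(2+2\sqrt{2\ell/d}\big). \tag{17}$$
For the lower bound, the probabilities of correct decoding sum to at most $(a/\sqrt{2\pi}+1)^d$. This is the integral of the pointwise supremum of the Gaussian densities centered in $[0,a]^d$. For the upper bound, take a maximal $2s$-separated subset of the cube, where $s=\sqrt d+\sqrt{2\ell}$. Its error probability is at most $\Pr(|N|\ge s)\le D$, and balls of radius $2s$ around it cover the cube. The unit ball has volume at most $(2\pi e/d)^{d/2}$.

**Lemma F.1.** *Suppose that a finite constellation has average error probability at most $4\ell^3D$. After removing at most a fraction $1/\ell$ of its points and dilating by $1+20\ln\ell/\ell$, every point has error probability at most $D\ell^{-10}$. In particular,*
$$\Gamma_d(4\ell^3D)\ge\Gamma_d(D)-C\ln\ell/\ell.$$

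*Proof.* Remove the points whose error probability exceeds $4\ell^4D$. The remaining Voronoi cells only grow. Landau and Shepp (1970) show that if a convex set has Gaussian measure at least $1-Q(s)$ with $s>0$, then its dilation by $\gamma\ge1$ has measure at least $1-Q(\gamma s)$. Apply this to each cell, centered at its point, with $Q(s)=4\ell^4D$. Here $s^2\ge\ell$ and $Q(\gamma s)\le Q(s)e^{-(\gamma-1)s^2}$. ∎

**Converse of Theorem 5.1.** Put $t=d\ell^2D$ and $r^2=d/\ell$. Choose $a$ so large that
$$\ln M_d(a,4\ell^3D)\le d\ln a+\ln\rho_d(4\ell^3D)+1/\ell.$$
Partition $\mathbb R^d$ into cubes of side $a$, and let $J$ be the cube containing $X$. As $P\to\infty$, $h(X\mid J)\to d\ln a$. Let $B=\mathbf 1\{\mathcal E_Z(X)>t\}$, so that $\beta\le\ell^{-2}$.

Fix $Z=z$ and $J$. Take a maximal $r$-separated subset $\mathcal C$ of $J\cap\{\mathcal E_z\le t\}$. By Markov's inequality, rounding $g(z,Y)$ to $\mathcal C$ decodes each point with error probability at most $4t/r^2=4\ell^3D$. Nearest-point decoding is no worse on average, so $|\mathcal C|\le M_d(a,4\ell^3D)$.

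Given $Z$, $J$ and $B=0$, the source is within distance $r$ of $\mathcal C$. Let $u$ be its conditional distortion. Revealing the nearest point of $\mathcal C$ and using the Gaussian capacity formula gives, under this conditioning,
$$h(X)=I(X;Y)+h(X\mid Y)\le\ln|\mathcal C|+\frac d2\ln\Big(1+\frac1\ell\Big)+\frac d2\ln\frac{2\pi eu}{d}.$$
On $B=1$, the entropy is at most $d\ln a$. Using (3), Jensen's inequality and $I(X;Z)\ge I(X;Z\mid J)$, we get
$$\frac1dI(X;Z)\ge(1-\beta)\Big[\frac\ell2+\Gamma_d(4\ell^3D)\Big]-\frac C\ell-o(1).$$
The $o(1)$ term vanishes as $P\to\infty$, uniformly over codes. Lemma F.1 and (17) complete the converse.

**Achievability of Theorem 5.1.** Let $v=D(1-1/\ell)$. For a suitably large $a$, take a constellation in $[0,a]^d$ with average error at most $D$ and at least $e^{-1/\ell}\rho_d(D)a^d$ points. Apply Lemma F.1, and then dilate by a further factor $\sqrt{1+v}$. Call the result $\mathcal C$, and let $\gamma$ be the total dilation.

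Put $b=\gamma a+2\sqrt a$ and $\widetilde{\mathcal C}=\mathcal C+b\mathbb Z^d$. For large $a$, we have
$$\frac1d\ln\frac{b^d}{|\mathcal C|}\le\Gamma_d(D)+\tfrac12\ln(2\pi e)+C\,\frac{\ln\ell}{\ell}, \tag{18}$$
and every point of $\widetilde{\mathcal C}$ has error probability at most $\epsilon'=2D\ell^{-10}$ in noise $\mathcal N(0,(1+v)I)$.

Draw $\xi\sim\mathcal N(0,vI)$, and draw $S$ uniformly from $\mathcal C$, independently. The encoder sends
$$Z=(X+\xi-S)\bmod b.$$
The decoder outputs the point of $Z+\widetilde{\mathcal C}$ nearest to $Y$. This point is $X+\xi$, except with probability $\epsilon'$, and it is always within $2|N-\xi|$ of $X+\xi$. Since $\big\||N-\xi|^2\big\|_\ell\le C(d+\ell)$, Hölder's inequality bounds the mean square of the extra error by $CdD\ell^{-9}$. The distortion per sample is therefore at most $D$.

It remains to bound the rate. Write $\varphi_v$ for the density of $\xi$. For $s_0\in\widetilde{\mathcal C}$, integrating over the Voronoi cells gives
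$$(1-\epsilon')\sum_{s\in\widetilde{\mathcal C}}e^{-|s-s_0|^2/(8v)}\le\int\sup_x\Big[e^{-|x-s_0|^2/(8v)}\varphi_{1+v}(y-x)\Big]dy\le(1+4v)^{d/2}.$$
The variable $W=S-\xi$, reduced modulo $b$, has density $|\mathcal C|^{-1}\sum_{s\in\widetilde{\mathcal C}}\varphi_v(w-s)$. By $\ln\sum x_s\le2\ln\sum\sqrt{x_s}$ and Jensen's inequality,
$$\mathbb E\ln\sum_s\frac{\varphi_v(W-s)}{\varphi_v(W-S)}\le2\ln\mathbb E\sum_se^{-|s-S|^2/(8v)}\le CdD.$$
Thus $h(Z\mid X)\ge\ln|\mathcal C|+\frac d2\ln(2\pi ev)-CdD$. Also $h(Z)\le d\ln b$. The upper bound now follows from (18). It does not use the law of $X$. ∎

**Proof of Corollary 5.2.** (a) Fix $d$. A packing by balls of radius $\sqrt{2\ell+C_d\ln\ell}$ has error probability at most $D$, for a suitable constant $C_d$. Conversely, the points produced by Lemma F.1 are at least $2Q^{-1}(D)$ apart, and $Q^{-1}(D)\sim\sqrt{2\ell}$. Hence
$$\rho_d(D)=(1+o(1))\,\mathsf c_d\,(2\ell)^{-d/2}.$$
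Substitute this into Theorem 5.1.

(b) Put $E(\mu)=\frac12(\mu-1-\ln\mu)$. For $1<\mu<2$, Poltyrev (1994) shows that there are lattices with $(2\pi e\mu)^{-d/2}$ points per unit volume and error probability at most $e^{-d(E(\mu)-o(1))}$. Restricting them to large cubes gives the upper bound on $\Gamma_d(D)$.

For the lower bound, clip the Voronoi cells of a constellation to its cube enlarged by $\sqrt a$. A centered ball maximizes Gaussian measure at a given volume, and this maximum is concave in the volume. Letting $a\to\infty$ gives $D\ge\Pr(|N|>s)$, where the ball of radius $s$ has volume $1/\rho_d(D)$.

By Cramér's theorem, $\Pr(|N|^2>\mu d)=e^{-d(E(\mu)+o(1))}$. Since $E$ is continuous and strictly increasing on $(1,\infty)$, the two bounds give $\Gamma_d(D)\to\frac12\ln\mu$. Theorem 5.1 completes the proof. ∎
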